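# Contextual Gaussian Process Bandits with Informed Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we still learn which ads to show when the first users to arrive are those who like them? Can we tune a system when an operator, who knows it better than we do, picks the test conditions? In such problems the contexts depend on the payoff function. The Bayesian regret bound $\mathcal O^*(\sqrt{T\gamma_T})$ for contextual Gaussian process bandits tacitly rules this out, and we determine what happens when it is allowed. CGP-UCB can then incur linear regret with two actions, a product kernel and polylogarithmic information gain $\gamma_T$. With $K$ actions, the optimal worst-case regret is
$$\min\{T,\ K^{1/4}\sqrt{T\gamma_T},\ \gamma_T\sqrt T\}$$
up to logarithmic factors. The lower bound holds even if the contexts are fixed before play and the learner knows how they were selected. We also find the optimal rate in terms of the information available within a single context. For composite kernels, this bounds the price of informed contexts by a function of the action kernel alone.

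## 1 Introduction

Suppose a service must choose among ads that an upstream system has shortlisted. Or suppose it serves customers who decide for themselves whether to visit. Both tasks are contextual bandit problems, with the shortlist or the customer as context. In both, whoever produces the context knows something about the payoffs that the learner does not.

Krause and Ong [1] model the payoff function $f$ as a Gaussian process (GP) over action-context pairs. They bound the regret of their algorithm, CGP-UCB, by $\mathcal O^*(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain and $\mathcal O^*$ hides logarithmic factors. Their theorem states no condition on the contexts. Its Bayesian cases, however, use the GP posterior as the conditional law of $f$. This is justified when the contexts carry no information about $f$ beyond the observed payoffs.

We ask what regret is achievable when the contexts are chosen *after looking at $f$*. One might expect this to help a learner who knows the selection rule, since the contexts are then additional data. We show that it can make the problem polynomially harder, and we determine by how much.

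Specifically, we

- show that informed contexts can cause linear regret for CGP-UCB;
- give an algorithm, built from corrected copies of CGP-UCB, that tolerates every selection rule;
- prove matching lower bounds, in terms of both the number of actions and the information gain within one context;
- show that for composite kernels with a linear or squared exponential action kernel, one convex program per round restores the rate $\mathcal O^*(\sqrt{T\gamma_T})$, for any context kernel.

## 2 Modeling Informed Contexts

There are $T\ge2$ rounds, a set $S$ of $K\ge2$ actions and a finite set $Z$ of contexts. The payoff function $f$ on $X=S\times Z$ is drawn from $GP(0,k)$, with $k$ known and $k(x,x)\le1$. In round $t$ the learner sees $z_t$, chooses $s_t$ and observes $y_t=f(x_t)+\epsilon_t$, where $x_t=(s_t,z_t)$. The noise is i.i.d. $N(0,1)$. The contextual regret is
$$R_T=\sum_{t\le T}\Big(\max_s f(s,z_t)-f(s_t,z_t)\Big).$$

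We call the contexts *informed* if $z_t$ may be any randomized function of $f$ and of the earlier contexts, actions and payoffs. They are *uninformed* if this function does not use $f$. For uninformed contexts, the analysis of CGP-UCB needs a union bound only over the current $K$ actions [1, Lemma 5.2]. It then gives regret $\mathcal O^*(\sqrt{T\gamma_T})$, however large $Z$ is.

Let $\phi(x)=k(x,\cdot)$ be the feature map into the RKHS $\mathcal H$. We call $\{\phi(x):x\in X\}$ the *catalog*, and let $N\ge2$ bound its size. We can always take $N=|X|$, but $N$ may be far smaller. For example, if a context is a shortlist of $K$ out of $N$ items, and the payoff depends on the item chosen, then $|Z|=N^K$. Our bounds depend on $N$ only through $L=\log(NKT)$. The continuous domains of [1, Theorem 1(2)] are covered by rounding to a grid of mesh $T^{-3}$, for which $\log N=\mathcal O(d\log T)$.

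We write $\mu_t$, $k_t$ and $\sigma_t^2$ for the usual GP regression mean, covariance and variance after $t$ rounds. Under informed contexts, these need not describe the true posterior. For $A\subseteq X$ let
$$\gamma(T;A)=\max_{x_1,\dots,x_T\in A}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big),$$
with repetitions allowed. We use two information gains:
$$\gamma_T=\gamma(T;X),\qquad D_T=\max_{z}\gamma(T;S\times\{z\}).$$
Thus $D_T\le\gamma_T$ measures how much can be learned without leaving one context. We abbreviate $\Gamma=1+\gamma_T$ and $D=1+D_T$. The letters $c,C$ denote positive absolute constants.

CGP-UCB maximizes $\mu_{t-1}(s,z_t)+\beta_t^{1/2}\sigma_{t-1}(s,z_t)$. A few informed contexts are enough to defeat it.

**Theorem 1** *Let $3\le n<T$. There is a product kernel with two actions and at most $Cn$ contexts, and a context sequence depending only on $f$, with the following property. For every schedule with $0<\beta_t<n/3$ for all $t\le T$, CGP-UCB has $R_T\ge T-n$ with probability at least $1/10$.*

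The schedule $\beta_t=2\log(|X|t^2\pi^2/6\delta)$ of [1] is covered with $n=\mathcal O(\log(T/\delta))$. For fixed $\delta$, the regret is then linear although $\gamma_T=\mathcal O(\log^2T)$. Escaping these examples requires $\beta_T$ of order at least $\gamma_T/\log T$, and the usual analysis then yields only $\mathcal O^*(\gamma_T\sqrt T)$.

## 3 The Corrected Upper Confidence Bound Algorithm

Informed contexts can invalidate the confidence intervals, but we will show that a few corrections restore them. Since the learner does not know where to correct, it aggregates over all possibilities.

**Corrected copies of CGP-UCB.** Fix a width $\alpha>0$. An *expert* $e$ is a finite list of triples $(t,s,\pm)$ with $t\le T$ and $s\in S$. It maintains a function $w\in\mathcal H$, initially zero. At the start of round $t$, for each of its triples $(t,s,\pm)$, it applies the correction
$$w\leftarrow w\pm\alpha\,\frac{k_{t-1}(x,\cdot)}{\sigma_{t-1}(x)},\qquad x=(s,z_t),\tag{1}$$
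skipping it if $\sigma_{t-1}(x)=0$. It then recommends an action $s_t^e$ maximizing $w(s,z_t)+\alpha\sigma_{t-1}(s,z_t)$. Once the learner has played, the expert performs the ordinary GP update
$$w\leftarrow w+\frac{y_t-w(x_t)}{1+\sigma_{t-1}^2(x_t)}\,k_{t-1}(x_t,\cdot).\tag{2}$$
The empty list gives the CGP-UCB rule. A list of length $j$ receives prior weight $P(e)=\frac12(4KT)^{-j}$, and these weights sum to one.

**Local features.** To compare recommendations, we represent the current actions by vectors $\psi_s$. Let $B=C_0\sqrt L$, with $C_0$ the constant of Lemma 7. We use one of two representations, each with a dimension $q$ and an accuracy $\rho$. Here $\mathbf e_s$ is a standard basis vector.

| | $\psi_s$ | $q$ | $\rho$ |
|---|---|---|---|
| tabular | $\sqrt{KT}\,\mathbf e_s\in\mathbb R^K$ | $K$ | $B/\sqrt T$ |
| kernel | $\sqrt T\,\phi(s,z_t)$ | $12D$ | $B\sqrt{D/T}$ |

We choose the tabular one if $K\le\Gamma^2$ and $K^{1/4}\sqrt\Gamma\le D^{1/4}\sqrt\Gamma+D$, and the kernel one otherwise. For a distribution $p$ on $S$, put
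$$A(p)=I+\sum_sp(s)\psi_s\psi_s^\top,\qquad \ell_p(s)=\psi_s^\top A(p)^{-1}\psi_s .$$

**Aggregation.** Set
$$\alpha=q^{1/4}L^{3/4},\qquad \eta=\frac{\alpha}{qL}\sqrt{\Gamma/T},\qquad \omega=2\eta Bq .$$
If $\omega>1/50$ or $\rho>B$, our bound is trivial and the learner may play arbitrarily. Otherwise, round $t$ proceeds as follows.

1. Weight expert $e$ in proportion to $P(e)\exp\big(\eta\sum_{\tau<t}U_\tau(s^e_\tau)\big)$. Let $\nu_t$ be the resulting distribution of recommendations.
2. Let $\pi_t$ maximize $\log\det A(\cdot)$. Draw $s_t$ from $p_t=(1-\omega)\nu_t+\omega\pi_t$.
3. Give each action the score $U_t(s)=\hat f_t(s)+b_t(s)$, where
$$\hat f_t(s)=\psi_s^\top A(p_t)^{-1}\psi_{s_t}\,y_t,$$
$$b_t(s)=\min\{2\alpha\sigma_{t-1}(s,z_t),2B\}+\rho\big(1+2\sqrt{\ell_{p_t}(s)}\big)+3\eta B^2\ell_{p_t}(s).$$

The first term of $b_t$ rewards exploration. The other two cover the bias and the fluctuations of $\hat f_t$.

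## 4 Bounds on the Contextual Regret

All proofs are in the Appendix. Expectations include the draw of $f$.

**Theorem 2** *For every kernel and every rule generating informed contexts, the algorithm of Section 3 satisfies*
$$\mathbb E R_T\le CL^{3/4}\min\Big\{K^{1/4}\sqrt{T\Gamma},\ \ D^{1/4}\sqrt{T\Gamma}+D\sqrt T\Big\}.$$

Theorem 2 lets the contexts react to the learner. The matching lower bound does not need this power.

**Theorem 3** *Let $m\ge1$, $K\ge2$ and $T\ge C$ be integers with $mK\log T\le T$. There is a kernel with $K$ actions and*
$$N\le3T^4,\qquad \gamma_T\le Cm\sqrt K\log T,\qquad D_T\le K\log T,$$
*and a rule that selects all contexts from $f$ before the first round, such that every learner has*
$$\mathbb ER_T\ge c\sqrt{mKT}.$$
*This holds even if the learner knows the rule.*

For example, take $m=1$ and $K=\lfloor T/\log T\rfloor$, so that $\gamma_T=\mathcal O^*(\sqrt T)$. With any uninformed contexts, CGP-UCB has regret $\mathcal O^*(T^{3/4})$ for this kernel. One informed context, shown in every round, forces regret $cT/\sqrt{\log T}$ on every algorithm.

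**Corollary 4** *Let $\bar\gamma\ge\bar D\ge C\log T$, and consider problems with $N,K\le T^5$. Up to powers of $\log T$, the worst case of the optimal expected regret under informed contexts is*

1. *$\min\{T,\ K^{1/4}\sqrt{T\bar\gamma},\ \bar\gamma\sqrt T\}$, over problems with $K$ actions and $\gamma_T\le\bar\gamma$;*
2. *$\min\{T,\ \bar D^{1/4}\sqrt{T\bar\gamma}+\bar D\sqrt T\}$, over problems with $D_T\le\bar D$ and $\gamma_T\le\bar\gamma$.*

For functions of bounded RKHS norm, contexts fixed before play allow regret $\mathcal O^*(\sqrt{T\gamma_T})$ even if they depend on $f$ [3]. With such contexts, the Bayesian setting is therefore polynomially harder than the agnostic one, in the worst case for a given $\gamma_T$.

## 5 Applications

### 5.1 Composite Kernels

The algorithm of Section 3 is not computationally efficient. When $D_T$ is small, a simpler rule suffices. Using the kernel representation and $\lambda=B\sqrt{\Gamma/(DT)}$, draw $s_t$ from
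$$p_t\in\operatorname*{argmax}_p\ \sum_sp(s)\mu_{t-1}(s,z_t)+\lambda\log\det A(p).\tag{3}$$
This maximizes a concave function over the simplex. It needs only the uncorrected GP mean and the kernel matrix of the current actions.

**Theorem 5** *Under informed contexts, rule (3) satisfies $\mathbb ER_T\le C\sqrt{T\Gamma DL}$.*

Let $k_S$ and $k_Z$ be kernels on actions and contexts, bounded by one, and let $\gamma_T^S$ be the maximum information gain of $k_S$. Within one context, $k_S\otimes k_Z$ is $k_S$ times a constant at most one, and $k_S\oplus k_Z$ is $k_S$ plus such a constant. In both cases,
$$D_T\le\gamma_T^S+\tfrac12\log(1+T).$$
The factor lost to informed contexts is thus controlled by the action kernel, whatever the context kernel may be.

### 5.2 Example Applications

**Control under selected conditions.** Suppose $k_S$ is linear or squared exponential in a fixed dimension, so that $\gamma_T^S$ is polylogarithmic [2]. Then rule (3) has regret $\mathcal O^*(\sqrt{T\gamma_T})$ even if an operator who knows $f$ sets the conditions. This remains useful for rough context kernels with $\gamma_T\ge\sqrt T$, where a bound of order $\gamma_T\sqrt T$ is vacuous.

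**Advertising from shortlists.** The instance behind Theorem 3 has the form of the hybrid advertising model discussed in [1, Section 5.3]. Each context lists features for $K$ ads, and payoffs combine shared and ad-specific effects. In this model, an informed shortlist can raise the optimal regret by a factor $K^{1/4}$, up to logarithms.

## 6 Related Work

GP-UCB and the information gain analysis are due to Srinivas et al. [2], and their contextual version to Krause and Ong [1]. For RKHS balls, the rate $\sqrt{T\gamma_T}$ is attained by Valko et al. [3] and shown to be nearly optimal without contexts by Ma and Scarlett [4]. In spatial statistics, it is well known that sampling locations which depend on the field bias GP predictions [5]. Theorem 1 is a bandit form of that observation. We know of no earlier determination of the optimal regret under such selection.

Our analysis views a GP sample as an RKHS function plus a uniformly small error, as is standard in Bayesian nonparametrics [6]. The error has size about $\sqrt{\gamma_T/T}$. Standard bounds for misspecified bandits amplify it by $\sqrt{\gamma_T}$ [7, 8] or by $\sqrt K$ [9], giving at best $\min\{\sqrt K,\sqrt{\gamma_T}\}\sqrt{T\gamma_T}$. Theorem 2 replaces $\sqrt K$ by the optimal $K^{1/4}$. Rule (3) is a kernel version of the log-determinant rule of Foster et al. [10].

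The closest work is that of Jin [11], who finds a $K^{1/4}$ dependence for exactly linear payoffs when action sets adapt to the history. That lower bound also hides a planted shift in a Gaussian vector. Adaptivity is essential in the linear model, by [3]. Here the loss occurs with contexts fixed in advance and a polynomial catalog, and it grows until $K\approx\gamma_T^2$. The nearly orthogonal vectors in our construction come from the misspecification lower bounds of [7, 12]. The new step is to produce such an instance from a typical sample of a known GP, by selecting contexts alone.

We claim no novelty for the components of our aggregation scheme. Experts indexed by lists of corrections go back to Ben-David et al. [13], and as we recall it, the upper bound of [11] also rests on repairing an estimator. We combine them using exponential weights with expert advice [14], a linear payoff estimator and a variance bonus [15]. Kernel versions of such estimators are analyzed in [16, 17].

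## 7 Conclusions

We have determined, up to logarithmic factors, the worst-case regret of contextual GP bandits whose contexts depend on the payoff function. CGP-UCB can fail in this setting. Its rate can be recovered when there are few actions or the action kernel is simple, and cannot be recovered in general.

Two questions remain open. We do not know how to attain Theorem 2 efficiently. Also, Theorem 3 has $\log|Z|$ of order $K\log T$. It therefore leaves open whether regret $\sqrt{T\gamma_T}\,\mathrm{polylog}(T|X|)$ is achievable when both $K$ and $D_T$ are large.

## A Linear Regret of CGP-UCB

**Proof** [of Theorem 1] Let $S=\{0,1\}$ with $k_S(s,s')=ss'$, so that $f(0,\cdot)=0$. Let $Z=\{0,\dots,M\}$, and define $k_Z$ through
$$f(1,0)=\xi,\qquad f(1,j)=(\zeta_j-\xi)/\sqrt2\quad(j\ge1),$$
where $\xi,\zeta_1,\dots,\zeta_M$ are independent standard normals. The environment first shows, once each, the $n$ contexts $j\ge1$ with the largest $f(1,j)$. It then shows context $0$ in every round.

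Consider three independent events.

- $\xi\in[1,2]$. This has probability at least $0.135$.
- At least $n$ of the $\zeta_j$ exceed $7$. This has probability at least $0.95$ if $M$ is a large enough constant multiple of $n$.
- $\epsilon_1+\dots+\epsilon_i>-2i$ for all $i\ge1$. This has probability at least $1-\sum_{i\ge1} e^{-2i}>0.84$.

All three hold with probability above $1/10$. Assume that they do, so that the first $n$ contexts have $f(1,j)\ge3$.

Suppose action $1$ was played in the first $i\le n$ rounds. Then $Y_i=y_1+\dots+y_i\ge i$. GP regression assigns $\xi$ the mean $-\sqrt2\,Y_i/(3+i)$ and the variance $3/(3+i)$. At an unseen context $j\ge1$, action $1$ thus has nonnegative mean and positive variance, whereas action $0$ has index zero. By induction, action $1$ is played in all of the first $n$ rounds.

At context $0$, its index is then at most
$$-\frac{\sqrt2\,n}{3+n}+\sqrt{\frac{3\beta_t}{3+n}}<0,$$
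because $3\beta_t(3+n)<2n^2$. So action $0$ is played, which leaves the regression unchanged. Each remaining round costs $\xi\ge1$. ∎

## B Upper Bounds

Write $f(x)=\langle\theta,\phi(x)\rangle$, with $\theta$ standard Gaussian in the finite-dimensional space $\mathcal H$. With $V_t=I+\sum_{\tau\le t}\phi(x_\tau)\phi(x_\tau)^\top$, we have $k_t(x,\cdot)=V_t^{-1}\phi(x)$.

Along any sequence of inputs, the information gain equals $\frac12\sum_t\log(1+\sigma_{t-1}^2(x_t))$ [2]. Since $v\le\log(1+v)/\log2$ on $[0,1]$, it follows that
$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le3\gamma_T.\tag{4}$$
This holds for every sequence, however it was selected.

**Lemma 6** *Let $\Lambda\ge1$ and $\gamma(T;A)\le\Lambda$. There is a subspace $W$, spanned by at most $4\Lambda$ catalog vectors, such that $\operatorname{dist}(\phi(x),W)^2\le8\Lambda/T$ for all $x\in A$.*

**Proof** Keep selecting points of $A$ whose squared distance from the span of their predecessors exceeds $8\Lambda/T$. Suppose that $n=\lceil3\Lambda\rceil\le4\Lambda$ points can be selected. Then $T>8\Lambda$, since $\|\phi(x)\|\le1$.

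Observe these points in order, each $\lfloor T/n\rfloor\ge T/(8\Lambda)$ times. Before its first observation, each has variance above $8\Lambda/T$, as it would even if its predecessors were known exactly. The information gain is thus at least $\frac n2\log2>\Lambda$, a contradiction. ∎

The next lemma holds for all sets at once, so it applies to sets selected using $f$.

**Lemma 7** *There is an absolute constant $C_0\ge1$ such that $B=C_0\sqrt L$ has the following properties. First, $\|f\|_\infty\le B$ with probability at least $1-T^{-2}$. Second, for each $\Lambda\ge1$, with probability at least $1-T^{-2}$, every $A\subseteq X$ with $\gamma(T;A)\le\Lambda$ admits $g_A\in\mathcal H$ with*
$$\|g_A\|\le B\sqrt\Lambda,\qquad\max_{x\in A}|f(x)-g_A(x)|\le B\sqrt{\Lambda/T}.$$

**Proof** The first claim is a union bound over the catalog.

For the second, fix a subspace $W$ spanned by at most $4\Lambda$ catalog vectors, and let $\Pi$ be the orthogonal projection onto it. Let $\mathcal C_W$ be the set of $\theta'$ that satisfy $\|\Pi\theta'\|^2\le16\Lambda$ and
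$$|\langle\theta',(I-\Pi)\phi\rangle|^2\le\frac{16\Lambda\log(8N)}{T}$$
for every catalog vector $\phi$ within squared distance $8\Lambda/T$ of $W$. For a standard Gaussian vector, each of the two conditions fails with probability at most $1/4$, by Markov's inequality and a union bound respectively.

We now use Borell's inequality [18]: if a closed set has standard Gaussian measure at least $1/2$, the distance from $\theta$ to it exceeds $u$ with probability at most $e^{-u^2/2}$. There are at most $(N+1)^{4\Lambda}$ subspaces $W$. With probability at least $1-T^{-2}$, therefore, $\theta$ is within distance $C\sqrt{\Lambda L}$ of every $\mathcal C_W$.

Given $A$, take $W$ from Lemma 6. Write $\theta=\theta'+h$ with $\theta'\in\mathcal C_W$ and $\|h\|\le C\sqrt{\Lambda L}$. Then $g_A=\Pi\theta'+h$ has the required properties. ∎

Call $f$ *regular* if $\|f\|_\infty\le B$ and the second conclusion of Lemma 7 holds for both $\Lambda=\Gamma$ and $\Lambda=D$. By Cauchy–Schwarz, irregular functions contribute at most
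$$2T\big(3T^{-2}\,\mathbb E\|f\|_\infty^2\big)^{1/2}\le C\sqrt L$$
to the expected regret. For the rest of Appendix B, we fix a regular $f$ and condition on it. We write $g=g_X$, so that
$$\|g\|\le B\sqrt\Gamma,\qquad\|f-g\|_\infty\le B\sqrt{\Gamma/T}.\tag{5}$$

**Lemma 8** *Both representations satisfy the following in every round.*

1. *$\sum_sp(s)\ell_p(s)\le q$ for every distribution $p$.*
2. *$f(s,z_t)=\langle h,\psi_s\rangle+r(s)$ for some $h$ and $r$ with $\|h\|\le\rho$ and $\|r\|_\infty\le\rho$.*

**Proof** Put $M=A(p)-I$. The sum in part 1 is the trace of $M(I+M)^{-1}$, which is at most $K$ in the tabular case. In the kernel case, take $W$ from Lemma 6 for the set $S\times\{z_t\}$ and $\Lambda=D$. The operator $M(I+M)^{-1}$ is dominated by both $I$ and $M$. Its trace over $W$ is thus at most $4D$, and its trace over $W^\perp$ is at most $T\cdot8D/T$.

For part 2, take $h=f(\cdot,z_t)/\sqrt{KT}$ in the tabular case and $h=g_{S\times\{z_t\}}/\sqrt T$ in the kernel case. ∎

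Call a correction (1) *justified* if $\pm(g-w)(x)>\alpha\sigma_{t-1}(x)$ just before it is applied.

**Lemma 9** *Let $w$ start at zero and evolve by the updates (2) and by justified corrections, chosen without knowledge of current or future noise. Let $J$ be the total number of corrections, and let $w_t$ be the function after the corrections of round $t$. For any learner,*
$$\alpha^2\,\mathbb EJ+\tfrac12\,\mathbb E\sum_t(f-w_t)^2(x_t)\le5B^2\Gamma,\qquad \mathbb E\|w_t-g\|^2\le5B^2\Gamma\quad\text{for all }t.$$

**Proof** We track $\Phi=\|w-g\|_V^2=\langle w-g,V(w-g)\rangle$, where $V$ is the current design operator. Initially $\Phi=\|g\|^2$. A justified correction changes $\Phi$ by
$$\alpha^2-2\alpha\,\frac{|(g-w)(x)|}{\sigma_{t-1}(x)}\le-\alpha^2.$$

Let $v=\sigma_{t-1}^2(x_t)\le1$, and let $w'$ result from applying (2) to $w_t$. Completing the square gives
$$\|g-w_t\|_{V_{t-1}}^2+(y_t-g(x_t))^2=\|g-w'\|_{V_t}^2+\frac{(y_t-w_t(x_t))^2}{1+v}.$$
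Averaged over $\epsilon_t$, the update therefore changes $\Phi$ by
$$(f-g)^2(x_t)+\frac{v}{1+v}-\frac{(f-w_t)^2(x_t)}{1+v}.$$
By (4) and (5), the initial value and the positive terms sum to at most $2B^2\Gamma+3\gamma_T\le5B^2\Gamma$. Both claims follow from $\Phi\ge\|w-g\|^2\ge0$. ∎

**Proof** [of Theorem 2] We show that
$$\mathbb ER_T\le C\big(\alpha\sqrt{T\Gamma}+T\rho\sqrt q\big).\tag{6}$$
If $\omega>1/50$ or $\rho>B$, this follows from $R_T\le2BT$. Assume otherwise, so that $\eta B\le1/100$. Within a round, abbreviate $f(s)=f(s,z_t)$, $\ell=\ell_{p_t}$ and $A=A(p_t)$. Let $\mathbb E_t$ condition on the past and on $z_t$.

*Step 1: a good expert.* In each round, apply justified corrections until none remains. This terminates, because each one lowers $\Phi$ by at least $\alpha^2$. The resulting list is a random expert $e^*$. By Lemma 9,
$$\mathbb E\log\frac1{P(e^*)}\le C\Big(1+\frac{\Gamma L^2}{\alpha^2}\Big)\le\frac{C\Gamma L^2}{\alpha^2}.\tag{7}$$
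The last step uses $q\le12\Gamma^2$, which holds for the chosen representation.

This expert has $|g-w_t|\le\alpha\sigma_{t-1}$ on all current actions. Hence $g+2\alpha\sigma_{t-1}$, evaluated at its recommendation, is at least $\max_sg(s,z_t)$. Define
$$H_t(s)=f(s)+\min\{2\alpha\sigma_{t-1}(s,z_t),2B\}.$$
Using (5), or $|f|\le B$ when the minimum equals $2B$, we obtain
$$H_t(s_t^{e^*})\ge\max_sf(s)-2B\sqrt{\Gamma/T}.\tag{8}$$

*Step 2: the payoff estimates.* The derivative of $\log\det A(p)$ in $p(s)$ is $\ell_p(s)$. Optimality of $\pi_t$ and Lemma 8 thus give $\ell_{\pi_t}(s)\le q$ for all $s$. Since $A\succeq\omega A(\pi_t)$, we have $\ell(s)\le q/\omega=1/(2\eta B)$. Consequently,
$$\eta b_t(s)\le\tfrac92\eta B+\sqrt{2\eta B}\le\tfrac14.\tag{9}$$

Let $\chi(s,s')=\psi_s^\top A^{-1}\psi_{s'}$. Then $\eta|\chi|\le1/(2B)$ and $\sum_{s'}p_t(s')\chi(s,s')^2\le\ell(s)$. With $h$ and $r$ from Lemma 8,
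$$\mathbb E_t\hat f_t(s)-f(s)=-\psi_s^\top A^{-1}h+\sum_{s'}p_t(s')\chi(s,s')r(s')-r(s).$$
By Cauchy–Schwarz, this is at most $\rho(1+2\sqrt{\ell(s)})$ in absolute value.

If $y\sim N(a,1)$, $|a|\le B$ and $|u|\le1/(2B)$, then
$$\mathbb Ee^{uy}=e^{ua+u^2/2}\le1+ua+3u^2B^2,$$
because $e^x\le1+x+x^2$ for $|x|\le1$. Apply this with $u=\pm\eta\chi(s,s_t)$ and average over $s_t$. Together with the bias bound, this gives
$$\log\mathbb E_t\,e^{\pm\eta(\hat f_t(s)-f(s))}\le\eta\rho\big(1+2\sqrt{\ell(s)}\big)+3\eta^2B^2\ell(s).\tag{10}$$

*Step 3: comparison with the random expert.* Define
$$Y=\sum_eP(e)\exp\Big(\eta\sum_t(H_t-U_t)(s^e_t)\Big),\qquad Y'=\sum_eP(e)\exp\Big(\eta\sum_tU_t(s^e_t)\Big).$$
For each fixed $e$, the recommendation $s_t^e$ is determined before $s_t$ is drawn. Inequality (10) with the minus sign therefore gives $\mathbb EY\le1$, and so $\mathbb E\log Y\le0$. Keeping only the term $e^*$ in both sums yields
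$$\eta\,\mathbb E\sum_tH_t(s_t^{e^*})\le\mathbb E\log Y'+2\,\mathbb E\log\frac1{P(e^*)}.\tag{11}$$

By telescoping, $\log Y'=\sum_t\log\sum_s\nu_t(s)e^{\eta U_t(s)}$. From (10) with the plus sign, and then (9),
$$\mathbb E_te^{\eta U_t(s)}\le e^{\eta(f(s)+2b_t(s))}\le1+\eta f(s)+2\eta^2B^2+4\eta b_t(s).$$
We also have $\nu_t\le2p_t$ and $\sum_s(\nu_t-p_t)(s)f(s)\le2\omega B$. Jensen's inequality now gives
$$\frac1\eta\,\mathbb E\log Y'\le\mathbb E\sum_t\big(f(x_t)+8b_t(s_t)\big)+C\eta B^2qT.\tag{12}$$
Finally, by (4), Lemma 8 and Cauchy–Schwarz,
$$\mathbb E\sum_tb_t(s_t)\le2\alpha\sqrt{3T\gamma_T}+3T\rho\sqrt q+3\eta B^2qT.\tag{13}$$

*Step 4: tuning.* Combining (7), (8) and (11)–(13), we get
$$\mathbb ER_T\le C\Big(\alpha\sqrt{T\Gamma}+T\rho\sqrt q+\eta LqT+\frac{\Gamma L^2}{\alpha^2\eta}\Big).$$
Since $\alpha^4=qL^3$, each of the last two terms equals $\alpha\sqrt{T\Gamma}$. This proves (6).

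In the kernel case, $T\rho\sqrt q\le CD\sqrt{TL}$. In the tabular case $K\le\Gamma^2$, so $T\rho\sqrt q=B\sqrt{KT}\le BK^{1/4}\sqrt{T\Gamma}$. If $K\le\Gamma^2$, the algorithm picks the representation with the smaller of the two expressions in the theorem. If $K>\Gamma^2$, then $D^{1/4}\sqrt\Gamma+D\le2\Gamma\le2K^{1/4}\sqrt\Gamma$, so the kernel representation achieves both. ∎

**Proof** [of Theorem 5] Fix a round and suppress $z_t$. The optimality condition for (3), together with Lemma 8, gives for every $s$
$$\mu_{t-1}(s)+\lambda\ell_{p_t}(s)\le\sum_{s'}p_t(s')\mu_{t-1}(s')+\lambda q.$$
Let $h=g-\mu_{t-1}$ and
$$Q_t=\|h/\sqrt T\|^2_{A(p_t)}=\|h\|^2/T+\sum_sp_t(s)h(s)^2.$$
By Cauchy–Schwarz,
$$h(s)\le\lambda\ell_{p_t}(s)+\frac{Q_t}{4\lambda},\qquad-\sum_{s'}p_t(s')h(s')\le\lambda+\frac{Q_t}{4\lambda}.$$
Adding the three inequalities gives
$$\max_sg(s)-\sum_sp_t(s)g(s)\le\lambda(q+1)+\frac{Q_t}{2\lambda}.$$
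Lemma 9 with no corrections, and (5), show that $\sum_t\mathbb EQ_t\le27B^2\Gamma$. Hence
$$\mathbb ER_T\le2B\sqrt{T\Gamma}+13\lambda DT+14B^2\Gamma/\lambda\le CB\sqrt{T\Gamma D}.$$
∎

## C Lower Bounds

The environment hides one good action in each of $m$ contexts. It selects offsets that cancel the low-rank part of $f$, except for a small planted shift. It then selects small independent effects that erase this shift from all other actions.

**Proof** [of Theorem 3] Set
$$n=\lfloor T/m\rfloor,\qquad\Delta=\frac1{100}\sqrt{K/n},\qquad d=\lceil\sqrt K\rceil,\qquad\kappa=\min\Big\{1,\sqrt{6\log K/d}\Big\}.$$
The hypothesis gives $\Delta\le\frac1{100}\sqrt{2/\log T}$. Fix unit vectors $u_1,\dots,u_K\in\mathbb R^d$ with $|\langle u_s,u_{s'}\rangle|\le\kappa$ for $s\ne s'$. Random vectors in $\{\pm d^{-1/2}\}^d$ have this property with positive probability, by Hoeffding's inequality and a union bound.

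*The kernel.* An item is a tuple $(i,s,o,l)$. It consists of a block $i\le m$, an action $s\le K$, an offset $o\in[-1,1]\cap T^{-1}\mathbb Z$ and a label $l\le T^2$. Its payoff is
$$F(i,s,o,l)=10\Delta\langle\theta_i,u_s\rangle+\tfrac12o\,\xi+\kappa\Delta\,\zeta_{i,s,l},$$
where the $\theta_i\in\mathbb R^d$, $\xi$ and the $\zeta_{i,s,l}$ are independent standard Gaussians. A context is a tuple $z=(i,(o_s,l_s)_{s\le K})$, and $f(s,z)=F(i,s,o_s,l_s)$.

All variances are at most one, and there are at most $3T^4$ items. The first two terms of $F$ have a kernel of rank at most $md+1$. For positive semidefinite matrices, $\log\det(I+M+M')\le\log\det(I+M)+\operatorname{tr}M'$. Therefore
$$\gamma_T\le\frac{md+1}2\log(1+T)+\frac{T\kappa^2\Delta^2}{2}\le Cm\sqrt K\log T.$$
Within one context the rank is at most $K$, so $D_T\le K\log T$.

*The selection rule.* We may let the rule use $(\theta,\xi,\zeta)$, since it can sample these from their conditional law given $f$. It draws independent uniform actions $a_1,\dots,a_m$ and sets
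$$\vartheta_i=10\Delta\theta_i-\Delta u_{a_i},\qquad v_{i,s}=\frac{\mathbf 1\{s=a_i\}-\langle u_{a_i},u_s\rangle}{\kappa}\in[-1,1].$$
For each $(i,s)$, it chooses

- the offset $o$ minimizing $|\langle\vartheta_i,u_s\rangle+o\xi/2|$;
- the label $l$ minimizing $|\zeta_{i,s,l}-v_{i,s}|$.

This defines contexts $z^{(1)},\dots,z^{(m)}$, which are shown for $n$ rounds each. Any leftover rounds come last and repeat $z^{(m)}$. By construction,
$$f(s,z^{(i)})=\Delta\mathbf 1\{s=a_i\}+\big(\langle\vartheta_i,u_s\rangle+o\xi/2\big)+\kappa\Delta(\zeta_{i,s,l}-v_{i,s}).\tag{14}$$

*Accuracy of the selection.* Condition on a value $\xi\in[1,2]$; this range has probability above $0.13$. Below, $o(1)$ denotes terms that vanish as $T\to\infty$, uniformly in $m$, $K$ and $\xi$.

With probability at least $1-2/T$, all $|\langle\theta_i,u_s\rangle|$ are at most $2\sqrt{\log T}$. Then $|\langle\vartheta_i,u_s\rangle|\le1/2$, and the second term of (14) is at most $1/(2T)$ in absolute value.

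Each label satisfies $|\zeta_{i,s,l}-v_{i,s}|\le1/T$ with probability at least $1/(5T)$. With probability at least $1-Te^{-T/5}$, every pair $(i,s)$ thus has such a label. Altogether, with probability $1-o(1)$,
$$\big|f(s,z^{(i)})-\Delta\mathbf 1\{s=a_i\}\big|\le1/T\quad\text{for all }i,s.\tag{15}$$

Consider the *ideal* experiment, which has the same contexts but mean payoffs exactly $\Delta\mathbf 1\{s=a_i\}$. Given latent variables satisfying (15), the Kullback–Leibler divergence between the real and ideal histories is at most $1/(2T)$. The two joint laws of latent variables and history are therefore within $o(1)$ in total variation.

*What the contexts reveal.* Tell the learner $\xi$, all the $\vartheta_i$ and all selected labels. These determine the contexts. Since the $\zeta_{i,s,l}$ are i.i.d., the selected labels are uniform and independent of $(\theta,\xi,a)$. In the ideal experiment, the only side information about $a_i$ is thus
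$$\vartheta_i\sim N(-\Delta u_{a_i},\,100\Delta^2I).$$

Fix a block $i$, and reveal the $a_j$ with $j\ne i$ as well. Let $\mathbb P_a$ be the ideal law of the learner's observations and actions given $a_i=a$. Let $\mathbb P_0$ be the same law, except that $\vartheta_i$ and the payoffs of block $i$ have mean zero. Let $n_a$ count the plays of $a$ in this block, and consider only the first $mn$ rounds. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=\frac1{200}+\frac{\Delta^2}2\,\mathbb E_0n_a.$$
The average of this over $a$ is $\frac1{200}+\frac1{20000}$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_a\frac{\mathbb E_an_a}{n}\le\frac1K+0.051<0.56.$$

In the real experiment, the expected fraction of the first $mn$ rounds in which (15) holds and the learner misses the planted action is therefore at least $0.44-o(1)$. Each such round costs at least $\Delta-2/T\ge\Delta/2$, for $T$ large enough. Averaging over $\xi$ gives $\mathbb ER_T\ge c\,\Delta mn\ge c\sqrt{mKT}$. ∎

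**Proof** [of Corollary 4] The upper bounds follow from Theorem 2, from $D\le\Gamma$, and from the trivial bound $\mathbb ER_T\le CT\sqrt L$.

For the lower bounds, write the estimate of Theorem 3 as $\gamma_T\le\tau m\sqrt K$, with $\tau=C\log T\ge\log T$. We apply that theorem with $K'$ actions, adding duplicate actions if more are required. Take $m=\lfloor\bar\gamma/(\tau\sqrt{K'})\rfloor$ unless stated otherwise.

- For part 1, take $K'=\min\{K,\lfloor\bar\gamma/\tau\rfloor^2\}$. This gives $\min\{K^{1/4}\sqrt{T\bar\gamma},\ \bar\gamma\sqrt T\}$ up to logarithms.
- For the first term of part 2, take $K'=\lfloor\bar D/\tau\rfloor$. Then $D_T\le\bar D$, and we get $\bar D^{1/4}\sqrt{T\bar\gamma}$ up to logarithms.
- For the second term, take $m=1$ and $K'=\lfloor\bar D/\tau\rfloor^2$. Then $D_T\le\gamma_T\le\bar D$, and we get $\bar D\sqrt T$ up to logarithms.

If $mK'\log T>T$ in any of these cases, decrease $m$ and then $K'$, one unit at a time, until the hypothesis of Theorem 3 holds. At that point $mK'\ge T/(2\log T)$, so the regret is at least $cT/\sqrt{\log T}$. ∎
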